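# Training Structural SVMs with Kernels in $(C/\epsilon)^{1/5}$ Cutting-Plane Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane training of a structural SVM alternates between loss-augmented inference and a master problem, and these iterations must run one after another. Let $\kappa=CR^2/\epsilon$, where $C$ is the regularization constant, $R$ bounds the feature vectors, and $\epsilon$ is the precision. The sampled-cut algorithms of Yu and Joachims take $O(\kappa/\epsilon)$ iterations for a bounded loss. Later methods take $O(\kappa)$ or $\tilde O(\sqrt\kappa)$. We prove the same accuracy guarantee with $\tilde O(p^{7/5}\kappa^{1/5})$ iterations for every kernel that factorizes into $p$ components per example. The algorithm uses only the argmax oracle, and calls it $\tilde O(p^3)$ times per example over the whole run. With sampling, all costs are independent of the training set size. For fixed $p$, the numbers of oracle calls and kernel evaluations then match those of stochastic subgradient descent up to logarithms.

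## Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

## General Terms

Algorithms, Theory

## Keywords

Structured Prediction, Kernels, Cutting Planes, Iteration Complexity

## 1. INTRODUCTION

A structural SVM [18] has too many constraints to list, so a general training method has to discover the relevant ones by inference. Yu and Joachims [19] made this approach affordable for kernels by building each cut from a random sample. For a loss bounded by $\bar\Delta$, their main theorem guarantees precision $O(\epsilon)$ after $O(C\bar\Delta R^2/\epsilon^2)$ iterations, with about as many examples in each cut. They identify the number of iterations as a major remaining bottleneck.

Later work lowered the number of kernel evaluations to $\tilde O(\kappa^2)$, where $\kappa=CR^2/\epsilon$. This exponent cannot be improved for general kernels [4]. For the number of iterations, the best published bounds known to us that are free of the training set size and the feature dimension grow as $\sqrt\kappa$.

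We reduce this exponent from $1/2$ to $1/5$. Our method keeps a working set of cuts and an inscribed ellipsoid for each example, and outputs a weighted average of $T$ iterates. Three effects make the constraint violation of this average small. We describe them with logarithms and powers of $p$ omitted.

1. Each example is violated in only $O(1)$ iterations, and these have total weight $O(1/T)$.
2. For all but an $O(1/T)$ fraction of the examples, these violations are cancelled by slack from earlier iterations.
3. The remaining violations are governed by the length of a single step. In a Hilbert space, most steps have length $O(D/\sqrt T)$, where $D$ bounds the initial distance to the optimum.

The error is therefore about $RD/T^{5/2}$. Restarts reduce $D$ to about $\sqrt{C\epsilon}$, which gives $T\approx\kappa^{1/5}$.

As in [19], we treat master problems as solved exactly and do not count their cost. Ours is an explicit convex program of polynomial size, but it is more expensive than a quadratic program. The results bound iterations, oracle calls and kernel evaluations, and we do not claim a lower total arithmetic cost.

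## 2. STRUCTURAL SVMS

Let $(x_1,y_1),\dots,(x_N,y_N)$ be training examples with labels in a finite set $\mathcal Y$. Let $\Psi$ be a joint feature map into a Hilbert space and $\Delta$ a loss function. Write $\delta\Psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$, and suppose $\|\delta\Psi_i(y)\|\le R$.

**Optimization Problem 1.** (Structural SVM)
$$\min_w\ F(w)=\frac{\|w\|^2}{2C}+L(w),\qquad L(w)=\frac1N\sum_{i=1}^N\max_{y\in\mathcal Y}\big[\Delta(y_i,y)-w\cdot\delta\Psi_i(y)\big].$$

The objective of [19] is $CF$. Let $v^*$ be the minimizer. Since $L$ is convex and $R$-Lipschitz,
$$F(w)-F(v^*)\ge\frac{\|w-v^*\|^2}{2C},\qquad F(v^*)\ge F(0)-\frac{CR^2}{2}.\tag{1}$$
We assume $\kappa>2$, since otherwise $w=0$ has precision $\epsilon$.

We say that the kernel *factorizes into $p$ components* if, for each $i$, we are given at most $p$ feature vectors whose span contains every $\delta\Psi_i(y)$. An inner product of two components costs one kernel evaluation. Given $i$ and a weight vector, the *oracle* returns a maximizing label, its loss, and the coefficients of $\delta\Psi_i(y)$ in the components.

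The complexity analysis of [19, Section 4] relies on such a factorization and treats its size as a constant. For example, an HMM with $l$ positions, $s$ states and kernelized emissions has $p\le ls+s^2$, while $|\mathcal Y|=s^l$. We need no bound on $\Delta$, and $\Delta$ need not decompose.

An *iteration* consists of one master problem and one batch of oracle calls, all of whose arguments are fixed before any is answered. Calls in a batch may use different weight vectors.

We work in the span of all components, which contains $v^*$. Let $A_iw\in\mathbb R^p$ be the coordinates of the projection of $w$ in an orthonormal basis for the components of example $i$, padded with zeros if necessary. Then $\|A_i\|\le1$. Put $m=p+1$. For $u=(z,\xi)\in\mathbb R^p\times\mathbb R$, define
$$\ell_i(z)=\max_y\big[\Delta(y_i,y)-z\cdot A_i\delta\Psi_i(y)\big],\qquad \sigma_{i,y}(u)=\xi-\Delta(y_i,y)+z\cdot A_i\delta\Psi_i(y).$$
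Thus $L(w)=\frac1N\sum_i\ell_i(A_iw)$. We call the affine function $\sigma_{i,y}$ a *cut*. The point $u$ satisfies $\xi\ge\ell_i(z)$ exactly when all cuts are nonnegative at $u$. Calling the oracle *at $u$* means calling it with the weight vector $A_i^\top z$. It returns a cut whose value at $u$ is smallest.

## 3. RELATED WORKS

The 1-slack algorithm and bundle methods converge in $O(\kappa)$ iterations [7, 17], and their dependence on $\epsilon$ is tight [12]. Stochastic subgradient descent [14] uses $\tilde O(\kappa)$ sequential oracle calls. Block-coordinate Frank-Wolfe [8] has a similar guarantee. Zhang, Saha and Vishwanathan [20] obtain $O(\sqrt{\kappa\log|\mathcal Y|})$ iterations using marginal inference.

The closest work is that of Dong et al. [6] on sums of low-dimensional convex functions. They maintain inner and outer approximations for each summand, and use $\tilde O(Np)$ oracle calls made one at a time. They also discuss interior-point methods, which take $\tilde O(\sqrt N)$ iterations for fixed $p$. We follow them in localizing each summand separately and querying it only when needed.

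For general convex functions in dimension $d$, parallel smoothing methods [2, 3] with restarts give $\tilde O((d\kappa)^{1/3})$ iterations. With kernels, $d$ grows with the number of examples. Bubeck et al. [2] also show that parallel queries do not improve on subgradient descent during roughly the first $\sqrt d$ rounds. Some dependence on $p$ is therefore needed, already for $N=1$.

| Method | Iterations | Oracle calls | Kernel evaluations |
|---|---|---|---|
| Sampled cuts, linear time [19] | $\kappa/\epsilon$ | $N\kappa/\epsilon$ | $N(\kappa/\epsilon)^2$ |
| Sampled cuts, constant time [19] | $\kappa/\epsilon$ | $(\kappa/\epsilon)^2$ | $(\kappa/\epsilon)^4$ |
| Exact cuts [7, 17] | $\kappa$ | $\kappa^2$ | $\kappa^2$ |
| One example at a time [6, 8, 14] | $\kappa$ | $\kappa$ | $\kappa^2$ |
| Smoothing with marginals [20] | $\kappa^{1/2}$ | $\kappa^{3/2}$ | $\kappa^2$ |
| Robust interior point (see [6]) | $\kappa^{1/2}$ | $\kappa$ | $\kappa^2$ |
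| **Theorem 3** | $\kappa^{1/5}$ | $\kappa$ | $\kappa^2$ |

**Table 1: Upper bounds for fixed $p$, $\bar\Delta$ and $\log|\mathcal Y|$, without logarithms. Rows 3 to 7 are run on the sample of Section 4.2.**

Several of our tools are classical. Inscribed ellipsoids come from Tarasov, Khachiyan and Erlikh [16], and Lemma 1 uses John's decomposition as presented by Ball [1]. The outer loop is a level method [9]. Increasing the weights of violated examples follows Clarkson [5]. Our freezing rule adapts the stopped betting strategy behind Ville's maximal inequality [13]. The sampling argument is a vector-valued version of [15].

## 4. THE ELLIPSOID PROBING ALGORITHMS

Both algorithms are built on a routine LEVEL$(w_0,D,b,\eta)$. It either finds $w$ with $F(w)\le b+\eta$ or fails. It does not fail if $\|v^*-w_0\|\le D$ and $F(v^*)\le b-\eta$.

### 4.1 A Deterministic Algorithm

**Parameters.** Let $\chi=RD/\eta$. We will always have $\chi\ge8$. Set
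$$B=3m\log(4\chi),\qquad M=\lceil50B\log(6N)\rceil,\qquad g=\frac1{7000m}.$$
Let $n$ be the least integer with $n\ge4M$ and
$$n^{5/2}\ge14000\,\chi BM^2\sqrt m\,Q,\qquad\text{where }Q=\lceil\log_2n\rceil+1.\tag{2}$$
The routine runs $Q$ *epochs* of $n$ iterations each. Put
$$T=Qn,\qquad H=\frac{n}{80M\sqrt m},\qquad \bar d=D\sqrt{12/n}.$$

**Barriers.** Example $i$ has a working set $J_i$ of affine functions that are required to be nonnegative. Initially $J_i$ contains the cut returned for $w_0$ and the faces of the box
$$\|z-A_iw_0\|_\infty\le2D,\qquad|\xi-\ell_i(A_iw_0)|\le2RD.$$
A pair $(u,E)$, with $E$ symmetric positive definite, is *inscribed* if $\|E\nabla\sigma\|\le\sigma(u)$ for all $\sigma\in J_i$. With $E_0=\mathrm{diag}(2D,\dots,2D,2RD)$, define
$$\varphi_i(u)=\log\det E_0-\max\{\log\det E:\ (u,E)\text{ is inscribed}\},$$
and let $E_i(u)$ be the maximizer.

The function $\varphi_i$ is convex, because the defining problem is jointly convex in $(u,E)$. It is finite on the interior of the working polytope and tends to $+\infty$ at the boundary. We set it to $+\infty$ elsewhere. Hadamard's inequality gives $\varphi_i\ge0$, and adding cuts can only increase $\varphi_i$.

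A *tangent* of a convex function at $u$ is an affine minorant that agrees with it at $u$. Example $i$ stores a weight $\lambda_i$, initially $1$, and a tangent $q_i$ from its latest query, initially $-\infty$. Let
$$f_i=\max\{\varphi_i,\ q_i+g\}.$$
The example is queried again only when the first term exceeds the second.

**Gauges.** Iteration $s$ creates an affine function $\rho_{i,s}$ for each example. It will bound how far the example moves afterwards, measured by its latest queried ellipsoid. The master problem contains the capped function $\bar\rho_{i,s}=\min\{\rho_{i,s},H\}$. If $\rho_{i,s}$ exceeds $H$ at a later iterate, we *freeze* the pair $(i,s)$, which means that $\bar\rho_{i,s}$ becomes the constant $H$ from then on.

**Optimization Problem 2.** (Master Problem at Iteration $t$) With $u_i=(A_iw,\xi_i)$,
$$\begin{aligned}\min_{w,\xi}\quad&\Phi_t(w,\xi)=\frac B{D^2}\|w-w_0\|^2+\frac1N\sum_{i=1}^N\Big[\lambda_i\big(f_i(u_i)-B\big)-\frac1T\sum_{1\le s<t}\bar\rho_{i,s}(u_i)\Big]\\ \text{s.t.}\quad&\frac{\|w\|^2}{2C}+\frac1N\sum_{i=1}^N\xi_i\le b.\end{aligned}$$

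The function $\Phi_t$ is convex with compact sublevel sets. If it is finite at some feasible point, it has a minimizer $(w_t,\xi_t)$. Write $u_{i,t}=(A_iw_t,\xi_{i,t})$ and $d_t=\|w_t-w_{t-1}\|$.

Each $f_i$ is continuous at $u_{i,t}$. The subdifferential sum rule therefore gives tangents $\tau_{i,t}$ of $f_i$ at $u_{i,t}$ such that $(w_t,\xi_t)$ remains optimal when every $f_i$ is replaced by $\tau_{i,t}$. These tangents are read from the dual solution.

Let $Z$ be the current number of frozen pairs. After each iteration the routine tests the *budget inequality*
$$\frac1{2N}\sum_{i=1}^N\lambda_i+\frac1{D^2}\sum_{s=1}^td_s^2+\frac{HZ}{BNT}\le3.\tag{3}$$
The output is an average that favors late epochs and discounts long steps. With $\bar d/0=\infty$, its weights are given by
$$c_0=1,\qquad c_t=\min\{1,\ 2c_{t-1},\ \bar d/d_t\},\qquad\pi_t=2^{\lceil t/n\rceil}c_t.\tag{4}$$

**Algorithm 1** LEVEL$(w_0,D,b,\eta)$

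1. Call the oracle with $w_0$ on every example, and initialize $J_i,q_i,\lambda_i$.
2. For $t=1,\dots,T$:
   - Solve Optimization Problem 2. If it has no feasible point of finite value, return FAIL.
   - Freeze every pair $(i,s)$ with $s<t$ and $\rho_{i,s}(u_{i,t})>H$.
   - For every $i$, define $\rho_{i,t}(u)=3m+\tau_{i,t}(u_{i,t})-\tau_{i,t}(u)$.
   - In parallel, run PROBE$(i,t)$ for every $i$ with $\varphi_i(u_{i,t})>q_i(u_{i,t})+g$. For all other $i$, the iteration is *idle* and $\gamma_{i,t}=0$.
   - If (3) is violated, return FAIL.
3. Return $\sum_{t=1}^T\pi_tw_t\big/\sum_{t=1}^T\pi_t$.

**Procedure** PROBE$(i,t)$

1. Let $E=E_i(u_{i,t})$. Call the oracle at $u_{i,t}$ and at $u_{i,t}\pm\frac13Ee_k$ for $k=1,\dots,m$.
2. If some returned cut is negative at its query point, the probe is a *mistake* and $\gamma_{i,t}=1/24$. Otherwise it is *clean* and $\gamma_{i,t}=g$.
3. Add all returned cuts to $J_i$. Set $q_i\leftarrow\tau_{i,t}$ and $\lambda_i\leftarrow\lambda_i\big(1+\gamma_{i,t}/(2B)\big)$.

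The outer loop narrows an interval that contains the optimal value.

**Algorithm 2** Deterministic Ellipsoid Probing

1. Set $w=0$, $F_+=F(0)$ and $F_-=F(0)-CR^2/2$.
2. While $\Gamma=F_+-F_->\epsilon$:
   - Put $\eta=\Gamma/4$ and run LEVEL$(w,\sqrt{2C\Gamma},F_-+2\eta,\eta)$.
   - If it fails, set $F_-\leftarrow F_-+\eta$. Otherwise replace $w$ by its output and set $F_+\leftarrow F_-+3\eta$.
3. Return $w$.

In every call $\chi^2=32CR^2/\Gamma$, so $8\le\chi\le\sqrt{32\kappa}$.

#### 4.1.1 Complexity per Iteration

An iteration makes $2m+1$ oracle calls for each probed example, all in one batch. The Gram matrix of the components is computed once, with at most $(pN)^2$ kernel evaluations. It determines every $A_i$ and every norm that is needed later.

With the matrices $E_i$ as additional variables, the master problem has one second-order cone constraint per working cut and one $m\times m$ log-determinant per example. It also has $O(NT)$ linear constraints and one quadratic constraint. Its size does not depend on $|\mathcal Y|$ or on the feature dimension.

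### 4.2 A Constant Time Algorithm

To remove the dependence on $N$, we draw one sample and build all cuts from it.

**Algorithm 3** Sampled Ellipsoid Probing

1. Draw $r=\lceil32\kappa(4p+\log(1/\delta))\rceil+1$ training examples uniformly with replacement.
2. Run Algorithm 2 on this sample with precision $\epsilon/2$.

## 5. ANALYSIS OF THE ALGORITHMS

We first bound the work and show that LEVEL fails only when its target is too low. We then show that the budget inequality forces the average to be accurate. The notation $\tilde O$ hides powers of $\log(\kappa pN)$ for Algorithm 2, and powers of $\log(\kappa p/\delta)$ for Algorithm 3.

### 5.1 Termination

**Theorem 1.** *Algorithm 2 stops after $\tilde O(p^{7/5}\kappa^{1/5})$ iterations. It calls the oracle $\tilde O(p^3)$ times on each example and uses at most $(pN)^2$ kernel evaluations. In any call of LEVEL that does not fail, each example has at most $M$ mistakes.*

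*Proof.* Each call multiplies $\Gamma$ by $3/4$, so there are $O(\log\kappa)$ calls. Both $B$ and $M$ are $\tilde O(m)$. Hence (2) gives
$$T=\tilde O\big((\chi m^{7/2})^{2/5}\big)=\tilde O(p^{7/5}\kappa^{1/5}).$$

Whenever (3) holds, every $\lambda_i$ is at most $6N$. A probe multiplies $\lambda_i$ by at least $1+g/(2B)$. Allowing one more probe in a failing iteration, an example is probed $O(mB\log(6N))=\tilde O(p^2)$ times per call. Each probe makes $2m+1$ oracle calls.

A mistake multiplies $\lambda_i$ by $1+1/(48B)\ge e^{1/(50B)}$, which gives the bound $M$. Kernel evaluations were counted in Section 4.1.1. □

To analyze failure, we need some properties of the barrier. In the next lemma the example and its working set are fixed.

**Lemma 1.** *Let $q$ be a tangent of $\varphi$ at $u$, let $E=E(u)$, and let $(u',E')$ be inscribed. Put*
$$h=E^{-1}(u'-u),\quad G=E'E^{-1},\quad\nu=q(u)-q(u'),\quad\beta=\log\det E_0-\log\det E'-q(u').$$

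*(a) $|\nu|\le m\|h\|$ and $\|h\|\le2m+\nu$.*

*(b) $\nu\le2\beta+m/2$.*

*(c) If $\beta\le1/24$, then $\|h\|^2\le8\beta/3\le1/9$, and all singular values of $G$ lie in $(2/3,3/2)$.*

*Proof.* Let $\sigma_j$ be the working functions and $a_j$ their gradients. The problem defining $\varphi(u)$ is strictly feasible. The subgradients of its value with respect to the right-hand sides $\sigma_j(u)$ are therefore the negatives of its Lagrange multipliers [11, Theorem 29.1]. By the chain rule, $\nabla q=-\sum_j\mu_ja_j$ for some such multipliers $\mu_j\ge0$. We keep only the indices with $\mu_j>0$. For these, $\|Ea_j\|=\sigma_j(u)$.

Let $S=\sum_j\mu_ja_ja_j^\top/\|Ea_j\|$. Stationarity in $E$ reads $ES+SE=2E^{-1}$. Since $E$ is positive definite, the only solution is $S=E^{-2}$. With $v_j=Ea_j/\|Ea_j\|$ and $\omega_j=\mu_j\|Ea_j\|$, this says
$$\sum_j\omega_jv_jv_j^\top=I,\qquad\sum_j\omega_j=m.$$
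Put $\alpha_j=\sigma_j(u')/\sigma_j(u)=1+v_j\cdot h$. Then
$$\|Gv_j\|\le\alpha_j,\qquad\nu=\sum_j\omega_j(\alpha_j-1),\qquad\|h\|^2=\sum_j\omega_j(\alpha_j-1)^2,\qquad\beta=\nu-\log\det G.$$

Since $|\alpha_j-1|\le\|h\|$, we have $|\nu|\le m\|h\|$. Since also $\alpha_j>0$, we have $\|h\|^2\le\|h\|\sum_j\omega_j(\alpha_j+1)=\|h\|(2m+\nu)$. This proves (a).

Let $s_k$ be the singular values of $G$ and $o_k$ its right singular vectors. Concavity of the logarithm gives $\log\|Gv_j\|\ge\sum_k(v_j\cdot o_k)^2\log s_k$. Summing with weights $\omega_j$ gives $\log\det G\le\sum_j\omega_j\log\alpha_j$. Concavity of the square root gives, in the same way, $\sum_ks_k\le\sum_j\omega_j\alpha_j=m+\nu$. With $\psi(x)=x-1-\log x\ge0$, we obtain
$$\beta\ge\sum_j\omega_j\psi(\alpha_j),\qquad\beta\ge\sum_k\psi(s_k).\tag{5}$$

Since $\psi(x)\ge x/2-\log2$, the first bound gives $\nu\le2\beta+(2\log2-1)m$. This proves (b).

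Since $\psi(x)\ge(x-1)^2/(2\max\{1,x\})$, it also gives $\beta\ge\|h\|^2/(2+2\|h\|)$. If $\beta\le1/24$, this forces $\|h\|\le1/3$, and then $\|h\|^2\le8\beta/3$. Finally, $\psi(2/3)$ and $\psi(3/2)$ both exceed $1/24$, so the second bound in (5) completes (c). □

The next lemma describes what one iteration does to one example. We drop the index $i$. Every example is probed in iteration 1, so a latest probe always exists.

**Lemma 2.** *Let $u^\circ$ and $E^\circ$ be the center and matrix of the latest probe at or before iteration $t$. Let $f^+$ be the function $f$ after iteration $t$. Take $u$ with $f^+(u)<\infty$, and put $\zeta=f^+(u)-\tau_t(u)$.*

*(a) $\zeta\ge\gamma_t$.*

*(b) If iteration $t$ is not a mistake, then the latest probe is clean and $\|(E^\circ)^{-1}(u_t-u^\circ)\|\le1/(51\sqrt m)$.*

*(c) $\frac23\|(E^\circ)^{-1}(u-u_t)\|\le\rho_t(u)\le4m+2\zeta$.*

*Proof.* Let $\varphi$ and $\varphi^+$ be the barriers before and after the iteration. Let $E_t$ be the maximizer for $\varphi(u_t)$, and $E^+$ the maximizer for $\varphi^+(u)$. A pair inscribed for one working set is inscribed for all earlier ones.

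(a) In an idle iteration, $f^+=f\ge\tau_t$. In a probe, $f=\varphi$ near $u_t$, so $\tau_t$ is a tangent of $\varphi$. The update gives $f^+\ge\tau_t+g$.

In a mistake, some new cut $\sigma$, with gradient $a$, satisfies $\sigma(u_t)<\|E_ta\|/3$. Suppose that $\varphi^+(u)-\tau_t(u)\le1/24$. Lemma 1(c), applied to $\tau_t$ and $(u,E^+)$, then gives
$$\sigma(u)<\tfrac23\|E_ta\|<\|E^+a\|.$$
This is impossible, since $(u,E^+)$ is inscribed for the new working set. Hence $\varphi^+>\tau_t+1/24$ everywhere.

(b) The last inequality shows that a mistake is always followed by another probe. So the latest probe is clean. If it occurs at iteration $t$, then $u_t=u^\circ$ and $E_t=E^\circ$. Otherwise $\varphi(u_t)-q(u_t)\le g$, where $q$ is the stored tangent at $u^\circ$. Lemma 1(c), applied to $q$ and $(u_t,E_t)$, bounds the distance by $\sqrt{8g/3}\le1/(51\sqrt m)$. It also gives
$$\|(E^\circ)^{-1}E_t\|\le3/2.\tag{6}$$
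In any probe, (6) holds trivially.

(c) The tangent $\tau_t$ is a convex combination of tangents of the active pieces of $f$. Both inequalities are affine in $\tau_t$, so it suffices to treat each piece.

Suppose $\tau_t$ is a tangent of $\varphi$ at $u_t$. Apply Lemma 1 to $\tau_t$ and $(u,E^+)$. Here $\rho_t(u)=3m+\nu$ and $\beta\le\zeta$. Parts (a) and (b) of that lemma give $\|E_t^{-1}(u-u_t)\|\le\rho_t(u)\le4m+2\zeta$. Now use (6).

Suppose $\tau_t=q+g$, so that the iteration is idle. Write $\nu(\cdot)=q(u^\circ)-q(\cdot)$. Then $\rho_t(u)=3m+\nu(u)-\nu(u_t)$. Lemma 1 gives
$$|\nu(u_t)|\le m/3,\qquad\|(E^\circ)^{-1}(u-u^\circ)\|-2m\le\nu(u)\le2(\zeta+g)+m/2.$$
The upper bound follows. For the lower bound, $\rho_t(u)\ge\|(E^\circ)^{-1}(u-u^\circ)\|+2m/3$, and by (b) this is at least $\|(E^\circ)^{-1}(u-u_t)\|$. □

**Lemma 3.** *If $\|v^*-w_0\|\le D$ and $F(v^*)\le b-\eta$, then LEVEL does not fail.*

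*Proof.* Let $\xi_i^*=\ell_i(A_iv^*)+\eta$ and $u_i^*=(A_iv^*,\xi_i^*)$. The point $(v^*,\xi^*)$ satisfies the constraint of the master problem. Consider
$$E^*=\frac{E_0}{4\chi}=\mathrm{diag}\Big(\frac\eta{2R},\dots,\frac\eta{2R},\frac\eta2\Big).$$
Every cut satisfies $\|E^*\nabla\sigma_{i,y}\|\le\eta\le\sigma_{i,y}(u_i^*)$. The box faces have slack at least $D$ in the $z$ directions and at least $RD-\eta$ in the $\xi$ direction. So $(u_i^*,E^*)$ is always inscribed, and every master problem has a solution.

Since $q_i\le\varphi_i$, we have $f_i(u_i^*)\le m\log(4\chi)+g\le B/2$. All gauges are nonnegative at $u_i^*$ by Lemma 2(c). With $\lambda_i$ and $Z$ taken after iteration $t$, it follows that
$$\Phi_{t+1}(v^*,\xi^*)\le B-\frac B{2N}\sum_i\lambda_i-\frac{HZ}{NT}.\tag{7}$$

We now bound the same quantity from below. Let $V_t$ be the optimal value at iteration $t$. Form $\tilde\Phi_t$ from $\Phi_t$ by replacing each $f_i$ with $\tau_{i,t}$ and then freezing the pairs selected in iteration $t$. The first change preserves the optimality of $(w_t,\xi_t)$. The second keeps the function convex and does not alter it near $(w_t,\xi_t)$, so it also preserves optimality. Because of the quadratic term, every feasible $(w,\xi)$ satisfies
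$$\tilde\Phi_t(w,\xi)\ge V_t+\frac B{D^2}\|w-w_t\|^2.$$

Take a point where $\Phi_{t+1}$ is finite. The difference $\Phi_{t+1}-\tilde\Phi_t$ is an average over examples. In the notation of Lemma 2, one example contributes
$$\lambda\Big(1+\frac{\gamma_t}{2B}\Big)(f^+-B)-\lambda(\tau_t-B)-\frac{\min\{\rho_t,H\}}T\ \ge\ \lambda\Big(\zeta-\frac{\gamma_t}2\Big)-\frac{4m+2\zeta}T\ \ge\ -\frac{4m}T.$$
The first step uses $f^+\ge0$ and Lemma 2(c). The second uses $\zeta\ge\gamma_t\ge0$, $\lambda\ge1$ and $T\ge4$. Thus, on the feasible set,
$$\Phi_{t+1}(w,\xi)\ge V_t+\frac B{D^2}\|w-w_t\|^2-\frac{4m}T.$$
Also $V_1\ge-B+Bd_1^2/D^2$. By induction, for $t\le T$,
$$\Phi_{t+1}(v^*,\xi^*)\ge-B-4m+\frac B{D^2}\sum_{s=1}^td_s^2.$$
Combining this with (7) and $4m\le B$ gives (3). □

### 5.2 Accuracy of Solution

Consider a call of LEVEL that does not fail. We make no assumption here about $b$ or $v^*$, and use only that (3) holds at $t=T$.

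Fix an example $i$ and any label $y$, whether or not the oracle has ever returned it. Write $\sigma=\sigma_{i,y}$, $\sigma_t=\sigma(u_{i,t})$ and $\sigma_0=0$. Let $\sigma_t^+$ and $\sigma_t^-$ be the positive and negative parts. The next lemma gives two ways to charge a violation to earlier slack.

**Lemma 4.**

*(a) If iteration $t$ is not a mistake for example $i$, then $\sigma_t\ge0$, and $\sigma_s^-\le5\sqrt m\,\rho_{i,t}(u_{i,s})\,\sigma_t$ for all $s>t$.*

*(b) For every $t\ge1$, $\sigma_t^-\le\frac18\sigma_{t-1}^++2Rd_t$.*

*Proof.* (a) By Lemma 2(b) the latest probe is clean, so its query points satisfy the cuts of all labels. With $a=\nabla\sigma$, this gives
$$\sigma(u^\circ)\ge\tfrac13\|E^\circ a\|_\infty\ge\frac{\|E^\circ a\|}{3\sqrt m}.$$
The distance bound in Lemma 2(b) now gives, for the cut of every label,
$$\tfrac{16}{17}\sigma(u^\circ)\le\sigma(u_{i,t})\le\tfrac{18}{17}\sigma(u^\circ).\tag{8}$$
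Hence $\sigma_t\ge0$ and $\|E^\circ a\|\le\frac{51}{16}\sqrt m\,\sigma_t$. Lemma 2(c) applies to $u_{i,s}$, because working polytopes only shrink. It gives $\sigma_s\ge\sigma_t-\frac32\|E^\circ a\|\,\rho_{i,t}(u_{i,s})$, and (a) follows.

(b) Let $\hat\sigma$ be the cut returned at the center of the latest probe before iteration $t$. For $t=1$, let it be the initial cut. It belongs to the working set, so $\hat\sigma(u_{i,t})\ge0$. The difference $\sigma-\hat\sigma$ depends only on $z$ and is $2R$-Lipschitz. Therefore
$$\sigma_t\ge(\sigma-\hat\sigma)(A_iw_{t-1})-2Rd_t.$$
If $t=1$, or if iteration $t-1$ was a probe, the first term is nonnegative by the definition of the oracle.

Otherwise iteration $t-1$ was idle. We have $\hat\sigma(u^\circ)\le\sigma(u^\circ)$, so (8) at iteration $t-1$, applied to both cuts, gives $\hat\sigma(u_{i,t-1})\le\frac98\sigma_{t-1}$. The first term is then at least $-\sigma_{t-1}/8$. □

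**Lemma 5.** *If LEVEL returns $\bar w$, then $F(\bar w)\le b+\eta$.*

*Proof.* We first show that few iterations are discounted. Unrolling (4) shows that $c_t<1$ only if $t-s<\log_2(d_s/\bar d)$ for some $s\le t$. A step with $d_s>\bar d$ accounts for at most $\lceil\log_2(d_s/\bar d)\rceil\le d_s^2/\bar d^2$ such iterations. By (3), at most $3D^2/\bar d^2=n/4$ iterations have $c_t<1$. In particular,
$$\sum_{t=1}^T\pi_t\ge2^{Q-1}n.\tag{9}$$

Call an epoch $k\ge2$ *covered* for example $i$ if fewer than $n/4$ of the pairs $(i,t)$, with $t$ in epoch $k-1$, are ever frozen. The first epoch is never covered. Let $U_i$ be the number of uncovered epochs $k\ge2$. By (3),
$$\frac1N\sum_iU_i\le\frac{4Z}{nN}\le\frac{12BQ}H=\frac{960BQM\sqrt m}n.\tag{10}$$

Fix $i$ and $y$. Let $P_k$ and $W_k$ be the sums of $\pi_t\sigma_t^+$ and $\pi_t\sigma_t^-$ over epoch $k$. By Theorem 1 and Lemma 4(a), at most $M$ terms of $W_k$ are nonzero.

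*Covered epochs.* At least $n/4$ iterations $t$ of epoch $k-1$ have $c_t=1$, are not mistakes, and have a pair $(i,t)$ that is never frozen. For each of them, Lemma 4(a) gives $\sigma_s^-\le5\sqrt mH\sigma_t$ for all $s$ in epoch $k$. Averaging over these $t$ gives
$$\sigma_s^-\le\frac{20\sqrt mH}n\cdot\frac{P_{k-1}}{2^{k-1}},\qquad\text{and so}\qquad W_k\le\frac{40M\sqrt mH}nP_{k-1}=\frac12P_{k-1}.$$

*Uncovered epochs.* By (4), $\pi_t\le4\pi_{t-1}$ and $\pi_td_t\le2^k\bar d$ for $t$ in epoch $k$. Applying Lemma 4(b) to the nonzero terms gives
$$W_k\le\frac12\sum_{t\text{ in epoch }k}\pi_{t-1}\sigma_{t-1}^++2RM\bar d\,2^k.$$

The covered epochs together use at most half of $\sum_kP_k$, and so do the uncovered ones. Hence
$$\sum_{t=1}^T\pi_t\sigma_t\ge-2RM\bar d\sum_{k\text{ uncovered}}2^k\ge-2RM\bar d\,(2+2^QU_i).$$
The right side does not depend on $y$. Let $\bar\xi_i$ be the $\pi$-weighted average of the $\xi_{i,t}$. Since cuts are affine, (9) gives
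$$\ell_i(A_i\bar w)-\bar\xi_i\le\frac{4RM\bar d}n\big(2^{1-Q}+U_i\big).$$
Average over $i$. Using $2^{1-Q}\le1/n$, (10) and (2), we get
$$L(\bar w)-\frac1N\sum_i\bar\xi_i\le4\cdot961\sqrt{12}\;\frac{RD\,BQM^2\sqrt m}{n^{5/2}}\le\frac{RD}\chi=\eta.$$
Every iterate satisfies the convex constraint of the master problem. So $\|\bar w\|^2/(2C)+\frac1N\sum_i\bar\xi_i\le b$, and the lemma follows. □

We can now prove the main result.

**Theorem 2.** *Suppose the kernel factorizes into $p$ components. After $\tilde O\big(p^{7/5}(CR^2/\epsilon)^{1/5}\big)$ iterations and $\tilde O(p^3)$ oracle calls per example, the deterministic Algorithm 2 returns $w^*$ with*
$$\frac12\|w^*\|^2+CL(w^*)\le\frac12\|v^*\|^2+CL(v^*)+C\epsilon.$$

*Proof.* We show that $F_-\le F(v^*)\le F(w)\le F_+$ holds throughout. It holds initially by (1). If it holds before a call of LEVEL, then (1) gives $\|v^*-w\|\le\sqrt{2C\Gamma}=D$.

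If the call fails, Lemma 3 gives $F(v^*)>b-\eta=F_-+\eta$. If it succeeds, Lemma 5 shows that its output has value at most $b+\eta=F_-+3\eta$. Both updates therefore preserve the invariant. At termination $F_+-F_-\le\epsilon$. Theorem 1 bounds the work. □

For the sampled algorithm, the costs do not depend on $N$. The proof is in the appendix.

**Theorem 3.** *Suppose the kernel factorizes into $p$ components, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns $w^*$ with*
$$\frac12\|w^*\|^2+CL(w^*)\le\frac12\|v^*\|^2+CL(v^*)+C\epsilon.$$
*It always uses $\tilde O(p^{7/5}\kappa^{1/5})$ iterations, $\tilde O(p^3r)$ oracle calls and at most $p^2r^2$ kernel evaluations, where $r=O(\kappa(p+\log(1/\delta)))$. The solution is a combination of at most $pr$ components.*

## 6. CONCLUSIONS

For factorized kernels, the accuracy guarantee of sampled cuts can be reached in $\tilde O(p^{7/5}\kappa^{1/5})$ iterations with argmax inference alone. The totals of oracle calls and kernel evaluations stay within logarithms and powers of $p$ of those of stochastic subgradient descent. The gain applies when the labels are too many to list and $p$ is small compared with $\kappa$.

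The Hilbert space geometry enters through the step bound in Lemma 4(b). Bounding every step by $O(D)$ in the same argument would give only the exponent $1/4$.

We do not know whether $1/5$ is optimal, or what the best power of $p$ is. The results are theoretical, and we report no experiments. A practical version would need a cheaper master problem and an analysis of inexact solutions to it.

## APPENDIX

*Proof of Theorem 3.* The bounds on the work follow from Theorem 1 with $N$ replaced by $r$. It remains to prove accuracy.

Let $i_1,\dots,i_r$ be the sample, and let $\hat L$ and $\hat F$ be its loss and objective. Put $D=\sqrt{2C\epsilon}$ and
$$X=\sup_{\|w-v^*\|\le D}\Big[\big(L(w)-L(v^*)\big)-\big(\hat L(w)-\hat L(v^*)\big)\Big].$$

We use Maurer's vector-contraction inequality [10]. For $R$-Lipschitz functions $h_j:\mathbb R^p\to\mathbb R$, and vectors $z_j(w)$ indexed by a countable set of $w$, it states that
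$$\mathbb E\sup_w\sum_js_jh_j(z_j(w))\le\sqrt2R\ \mathbb E\sup_w\sum_j\mathbf s_j\cdot z_j(w).$$
Here the $s_j$ and the coordinates of the vectors $\mathbf s_j\in\mathbb R^p$ are independent uniform signs. By continuity it applies to our ball. Symmetrization then gives
$$\mathbb EX\le\frac{2\sqrt2RD}r\,\mathbb E\Big\|\sum_{j=1}^rA_{i_j}^\top\mathbf s_j\Big\|\le2\sqrt2RD\sqrt{p/r}.$$

Replacing one sampled example changes $X$ by at most $2RD/r$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$X\le\frac{RD}{\sqrt r}\Big(2\sqrt{2p}+\sqrt{2\log(1/\delta)}\Big)\le\epsilon\sqrt{\frac{8\kappa(4p+\log(1/\delta))}r}<\frac\epsilon2.$$

Assume this event. Theorem 2, applied to the sample, gives $\hat F(w^*)\le\hat F(v^*)+\epsilon/2$. Suppose that $F(w^*)>F(v^*)+\epsilon$. Then some $w$ on the segment from $v^*$ to $w^*$ has $F(w)=F(v^*)+\epsilon$. By (1), $\|w-v^*\|\le D$. By convexity, $\hat F(w)\le\hat F(v^*)+\epsilon/2$. The regularizers cancel in the difference, so $X\ge\epsilon/2$, a contradiction. Hence $F(w^*)\le F(v^*)+\epsilon$. □
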